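# The Horizon Function Does Not Determine the Implicit Bias of Mirror Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pesme, Dragomir and Flammarion (2024) state that mirror flow on separable data converges in direction to the max-margin classifier of the potential's horizon function, whenever this classifier is unique. We show that the statement is false under their assumptions, and we determine how much of it survives. An analytic perturbation of the hyperbolic entropy and two points in the plane give a counterexample for every initialisation. Among trajectories whose dual averages converge, we describe all the sets of limit directions compatible with a given horizon function. With an $\ell_1$ horizon function, the normalised margin can even tend to zero. Finally, we prove that one condition on the potential, asymptotic monotonicity, is necessary and sufficient for stable convergence to the max-margin classifier on every dataset.

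## 1 Introduction

A separable dataset has infinitely many linear classifiers, and the training algorithm decides which one is learnt. Gradient descent picks the one with the largest $\ell_2$-margin (Soudry et al., 2018). The same question matters for mirror flow, since gradient flow on several neural architectures can be rewritten as a mirror flow on the predictor (Woodworth et al., 2020).

Pesme, Dragomir and Flammarion (2024), hereafter PDF, proposed a general answer. They attach to the potential $\phi$ a *horizon function*: the asymmetric norm whose unit ball is the limiting shape of the sublevel sets of $\phi$. Their Theorem 2 asserts that the flow converges in direction to the max-margin classifier for this norm, provided that the shape is non-degenerate and the classifier is unique. They leave the rate of convergence open.

In this generality there is no rate, because **convergence itself can fail**. This raises two questions. What can the flow do when only its horizon function is known? And for which potentials is the max-margin prediction right?

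### 1.1 Informal statement of the main results

**Theorem 1 (Informal).** *Let $N$ be an asymmetric norm on $\mathbb R^d$, $d\ge2$.*

1. *Every potential with horizon function $N$ selects the $N$-max-margin direction if and only if the unit ball of $N$ is strictly convex. For $N=\|\cdot\|_1$, the normalised margin can tend to zero.*
2. *A given potential with horizon function $N$ selects this direction stably, on every dataset, if and only if*
$$\Big\langle \nabla\phi(\beta)-\nabla\phi(\beta'),\ \frac{\beta}{N(\beta)}-\frac{\beta'}{N(\beta')}\Big\rangle\ \ge\ -o(1)\,\|\nabla\phi(\beta)-\nabla\phi(\beta')\|\quad\text{as }\beta,\beta'\to\infty .$$

Section 2 fixes the setting. Section 3 locates the gap in the original argument and gives a short counterexample. The formal results are in Section 4, and their consequences in Section 5.

### 1.2 Relevance and related work

**Mirror descent in classification.** Sun et al. (2022, 2023) prove margin maximisation for homogeneous potentials, and Yang et al. (2026) add momentum. The hyperbolic entropy is covered through its link with diagonal linear networks (Lyu and Li, 2020; Moroshko et al., 2020). Jacobs and Montúfar (2026) treat homogeneous networks, with asymptotically homogeneous potentials satisfying a curvature inequality. They normalise the margin using $\phi^*\circ\nabla\phi$, the quantity which appears in our Proposition 2. These works give sufficient conditions, and our examples contradict none of them. We know of no earlier counterexample to the general statement of PDF, and of no necessary and sufficient condition.

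**Counterexamples in convex optimisation.** Bolte and Pauwels (2022) use smooth convex interpolation to build a non-convergent mirror flow for a linear objective on a square. In our setting the horizon function is prescribed and the predicted limit is unique. The mechanism resembles the failure of the Frank–Wolfe method at a kink (Nesterov, 2018).

**Borrowed tools.** Our condition is an analogue at infinity of strict submonotonicity (Spingarn, 1981; Daniilidis et al., 2003). Proving that a normalised margin is nearly increasing is the strategy of Lyu and Li (2020), although our proof of this property is different. The envelope in Appendix A follows Rockafellar (1970, Theorem 24.8), and the choice of time in Lemma 3 is Riesz's rising sun argument.

### 1.3 Notations

The norm $\|\cdot\|$ is Euclidean and $d\ge2$. For an asymmetric norm $N$ with unit ball $B$, we write $\bar\beta=\beta/N(\beta)$ and $N^*(u)=\max_{b\in B}\langle u,b\rangle$. The face of $B$ exposed by $w\ne0$ is
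$$F(w)=\{b\in B:\langle w,b\rangle=N^*(w)\}.$$
The convex conjugate of $\phi$ is $\phi^*$.

## 2 Problem set-up

Given a dataset $(x_i,y_i)_{i\le n}$, set $z_i=y_ix_i$, $P=\operatorname{conv}\{z_i\}$ and $M=\max_i\|z_i\|$. The risk is $L(\beta)=\sum_i\ell(\langle z_i,\beta\rangle)$ and the margin is $m(\beta)=\min_i\langle z_i,\beta\rangle$. Mirror flow is the equation $\mathrm d\nabla\phi(\beta_t)=-\nabla L(\beta_t)\,\mathrm dt$. The following assumptions hold throughout.

**Assumption 1.** The loss $\ell$ is convex, $C^2$ and decreasing, with $\ell(z)\sim-\ell'(z)\sim e^{-z}$ as $z\to+\infty$.

**Assumption 2.** The potential $\phi:\mathbb R^d\to\mathbb R$ is $C^2$, with $\nabla^2\phi\succ0$ and $\|\nabla\phi(\beta)\|\to\infty$ as $\|\beta\|\to\infty$.

**Assumption 3.** Some $\beta$ has $m(\beta)>0$.

Under Assumption 2, $\nabla\phi$ is a $C^1$ diffeomorphism with inverse $\nabla\phi^*$. Both $\phi$ and $\phi^*$ are finite, hence superlinear. This gives the two further properties listed by PDF, coercivity and bounded Bregman sublevel sets, so the assumptions are the same as theirs.

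We say that $\phi$ has *horizon function* $N$ if there are $R_c>0$ and $\varepsilon_c\to0$ such that, as $c\to\infty$,
$$(1-\varepsilon_c)R_cB\subset\{\phi\le c\}\subset(1+\varepsilon_c)R_cB .$$
Up to a constant factor in $N$, this is PDF's definition with a non-degenerate horizon shape. It holds whenever $\phi\sim N\log N$ at infinity. We put $\gamma=\max_Bm$ and call the maximisers *max-margin directions*. By the minimax theorem, $\gamma=\min_PN^*$.

The flow is globally defined, and $L(\beta_t)$ decreases to $0$ (PDF, Proposition 1 and Appendix A). In particular $u_t=\nabla\phi(\beta_t)$ diverges. Dividing the vector field by $-\sum_j\ell'(\langle z_j,\beta\rangle)$ makes it bounded, so this time change maps $[0,\infty)$ onto itself. We always use the new time:
$$\dot u_t=g(\beta_t)\in P,\qquad g(\beta)=\sum_iq_i(\beta)z_i,\qquad q_i(\beta)=\frac{\ell'(\langle z_i,\beta\rangle)}{\sum_j\ell'(\langle z_j,\beta\rangle)}.\tag{MF}$$

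## 3 Why the horizon function is not enough

**Preliminaries.** We start with three elementary facts. The last is a form of Corollary 1 of PDF.

**Lemma 1.**

- *(a) Along every trajectory $m(\beta_t)\to\infty$. Moreover $\inf_tm(\beta_t)\to\infty$ as $m(\beta_0)\to\infty$.*
- *(b) If $m(\beta)$ is large enough, then $q_i(\beta)\le2e^{m(\beta)-\langle z_i,\beta\rangle}$ and $\langle g(\beta),\beta\rangle\le m(\beta)+n$.*
- *(c) If $\phi$ has horizon function $N$ and $u=\nabla\phi(\beta)$, then $\langle u,\bar\beta\rangle\sim N^*(u)$ as $\beta\to\infty$.*

*Proof.* For (a), use $\ell(m(\beta_t))\le L(\beta_t)\le n\,\ell(m(\beta_0))$. For (b), use $-\ell'(z)\sim e^{-z}$ and $2xe^{-x}\le1$. For (c), let $c=\phi(\beta)$. Since $\beta$ maximises $\langle u,\cdot\rangle$ over $\{\phi\le c\}$, we have $\langle u,\beta\rangle\ge(1-\varepsilon_c)R_cN^*(u)$, while $N(\beta)\le(1+\varepsilon_c)R_c$. ∎

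A point $z_i$ is a *support vector* of $b$ if $\langle z_i,b\rangle=m(b)$. It is *visible* if it is a support vector of some $b$ with $m(b)>0$. For a set $K$, let $S(K)$ consist of the visible points that are support vectors of at least one $b\in K$. The *limit set* of a trajectory is the set of cluster points of $\bar\beta_t$ as $t\to\infty$.

**Proposition 1.** *Let $\phi$ have horizon function $N$, let $K$ be the limit set of a trajectory, and let $w$ be a cluster point of $u_t/t$. Then $K$ is nonempty, compact and connected, $m\ge0$ on $K$, and $w\in\operatorname{conv}S(K)$. If $u_t/t$ or $\bar\beta_t$ converges, then $K\subset F(w)$. If $\bar\beta_t$ converges, its limit is a max-margin direction.*

*Proof.* The curve $\bar\beta_t$ is bounded and eventually continuous with positive margin. This gives the first properties of $K$.

Suppose that $q_i(\beta_{t_k})$ stays away from $0$ along some $t_k\to\infty$. By Lemma 1(b), $\langle z_i,\beta_{t_k}\rangle-m(\beta_{t_k})$ is bounded. So $z_i$ is a support vector of a point of $K$. Dividing by $m(\beta_{t_k})$ also shows that the linear programme $\min\{\langle z_i,b\rangle:m(b)\ge1\}$ has value $1$. This value is attained, so $z_i$ is visible. Hence $q_i(\beta_t)\to0$ whenever $z_i\notin S(K)$, and averaging (MF) gives $w\in\operatorname{conv}S(K)$.

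The inclusion $K\subset F(w)$ follows from Lemma 1(c). Finally, if $K=\{b\}$, then $m(b)=\langle w,b\rangle=N^*(w)\ge\gamma$. ∎

PDF apply this last argument along a subsequence on which $q(\beta_t)$ converges, and they identify its limit with that of the time average $\frac1t\int_0^tq(\beta_s)\,\mathrm ds$. Convergence along a subsequence does not control the time average. The next example shows that this gap cannot be filled.

### 3.1 Warm-up: two points in the plane

**Theorem 2.** *On $\mathbb R^2$, let $\phi(\beta)=\varphi(\beta^{(1)})+\varphi(\beta^{(2)})$, where $\varphi(0)=0$ and*
$$\varphi'(x)=\operatorname{arcsinh}x+\tfrac12\sin(\operatorname{arcsinh}x).$$
*Then $\phi$ satisfies Assumption 2 and has horizon function $\|\cdot\|_1$. The dataset $z_1=(21,15)$, $z_2=(19,25)$ has the unique max-margin direction $(5/6,1/6)$. Yet $\bar\beta_t$ does not converge, whatever the loss and the initialisation.*

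*Proof.* We have $\sqrt{1+x^2}\,\varphi''(x)\in[\frac12,\frac32]$ and $\varphi(x)=|x|\log|x|+O(1+|x|)$. So Assumption 2 holds and $\phi(\beta)\sim\|\beta\|_1\log\|\beta\|_1$. Also
$$m(\beta)=20(\beta^{(1)}+\beta^{(2)})-|\beta^{(1)}-5\beta^{(2)}|,$$
which identifies the max-margin direction.

Suppose that $\bar\beta_t$ converges. By Proposition 1, the limit is $(5/6,1/6)$. With $s_j=\operatorname{arcsinh}\beta_t^{(j)}$, this gives $s_2\to\infty$ and $s_1-s_2\to\log5$. Let $t_k<t_k'$ be the first times at which $s_2$ equals $2k\pi+\frac\pi2$ and $2k\pi+\frac{3\pi}2$. Since $u^{(j)}=s_j+\frac12\sin s_j$,
$$u_{t_k'}-u_{t_k}\longrightarrow\big(\pi-\cos(\log5),\ \pi-1\big).$$
As $\frac\pi2<\log5<\pi$, the ratio of these two coordinates exceeds $\frac\pi{\pi-1}>\frac75$. But $\dot u_t\in P$, and every $p\in P$ satisfies $p^{(1)}\le\frac75p^{(2)}$. This is a contradiction. ∎

The potential is even, separable and analytic. The decisive inequality is strict, so the conclusion persists on an open set of datasets. The amplitude $\frac12$ can also be replaced by any $a\in(0,1)$: the same proof works for the points $(1,1)\pm\delta(1,-5)$ with $\delta$ small.

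### 3.2 General potentials: moving corners

The direction $\bar\beta_t$ is the normal at $u_t$ to a level set of $\phi^*$. A flat face of $B$ corresponds to an asymptotic corner of these level sets. Near such a corner, a displacement of size $o(\|u\|)$ can carry the normal across the whole face. The horizon function does not register displacements of this size. In Theorem 2, the corner moves sideways faster than the data can push $u_t$.

This suggests that a suitable motion of the corner can steer $\bar\beta_t$ anywhere within the face. We now make this precise.

## 4 Main results: limit sets and an exact criterion

### 4.1 The limit sets compatible with a horizon function

The constraints of Proposition 1 are the only ones.

**Theorem 3.** *Fix an asymmetric norm $N$, a dataset, a loss and an initialisation $\beta_0$. For $w\in P$ and $K\subset\mathbb R^d$, the following are equivalent.*

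1. *For some potential with horizon function $N$, the trajectory from $\beta_0$ has limit set $K$ and satisfies $u_t/t\to w$.*
2. *$K$ is a nonempty compact connected subset of $F(w)\cap\{m\ge0\}$, and $w\in\operatorname{conv}S(K)$.*

*In that case the potential can be chosen with $\phi\sim N\log N$.*

When $K$ is a single point, condition 2 is the optimality condition of the max-margin problem. For larger $K$, the support vectors that make up $w$ may come from different points of $K$, and none of these points need be optimal. The proof is in Appendix A.

### 4.2 The potentials that maximise the margin

For large $u$, let $\nu(u)=\nabla\phi^*(u)/N(\nabla\phi^*(u))$, so that $\bar\beta_t=\nu(u_t)$. The map $\nabla\phi^*$ is monotone, but normalising it may destroy this property.

**Definition 1.** The potential is *asymptotically monotone* if for every $\varepsilon>0$ there is $R$ such that
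$$\langle\nu(u)-\nu(u'),u-u'\rangle\ge-\varepsilon\|u-u'\|\qquad\text{whenever }\|u\|,\|u'\|\ge R.\tag{AM}$$

Lemma 1(c) gives this inequality with the error $\varepsilon(\|u\|+\|u'\|)$. So (AM) is a condition on nearby pairs of points.

**Theorem 4.** *Fix a loss and a potential with horizon function $N$. The following are equivalent.*

1. *The potential satisfies (AM).*
2. *On every dataset, $m(\bar\beta_t)\to\gamma$ along every trajectory. Moreover, for every $\varepsilon>0$ there is $R$ such that $m(\beta_0)\ge R$ implies $\inf_tm(\bar\beta_t)\ge m(\bar\beta_0)-\varepsilon$.*
3. *On every dataset with a unique max-margin direction $b^\star$, this direction is stable: $\sup_t\|\bar\beta_t-b^\star\|\to0$ as $\|\beta_0\|\to\infty$ and $\bar\beta_0\to b^\star$.*

*When $d=2$, they are also equivalent to the conclusion of PDF:*

4. *On every dataset with a unique max-margin direction $b^\star$, every trajectory satisfies $\bar\beta_t\to b^\star$.*

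Statement 2 implies 3 and 4 in every dimension, by compactness of $B$. Appendix B proves $1\Rightarrow2$, and Appendix C proves the converses. No homogeneity, separability or definability of $\phi$ is assumed.

### 4.3 Conditions guaranteeing asymptotic monotonicity

Let $Q(\beta)=\phi^*(\nabla\phi(\beta))=\langle\beta,\nabla\phi(\beta)\rangle-\phi(\beta)$.

**Proposition 2.** *A potential with horizon function $N$ satisfies (AM) in each of the following cases.*

- *(a) The ball $B$ is strictly convex.*
- *(b) There is a continuous function $h>0$ such that $N(\beta)\sim h(Q(\beta))$ as $\beta\to\infty$.*

Condition (b) asks that the level sets of $Q$ have the same limiting shape as those of $\phi$. The proof is in Appendix C.

## 5 Applications

**No fraction of the margin is guaranteed.** Take $N=\|\cdot\|_1$ on $\mathbb R^3$ and
$$z_1=(4,0,1),\qquad z_2=(0,4,1),\qquad z_3=(0,0,1).$$
Since $m(b)\le b^{(3)}$, the unique max-margin direction is $e_3$, and $\gamma=1$. All three points are support vectors of $e_3$, hence visible.

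Let $w=\frac12(z_1+z_2)=(2,2,1)$ and $K=F(w)=[e_1,e_2]$. The margin vanishes on $K$. The point $z_1$ is a support vector of $e_2$, and $z_2$ is one of $e_1$. Theorem 3 therefore applies.

**Corollary 1.** *For this dataset, any loss and any initialisation, there is a potential with $\phi(\beta)\sim\|\beta\|_1\log\|\beta\|_1$ such that $m(\bar\beta_t)\to0$ and $\bar\beta_t^{(3)}\to0$.*

This potential is asymptotically equivalent to the hyperbolic entropy. Its flow nevertheless gives vanishing relative weight to the only feature used by the $\ell_1$-max-margin classifier.

**Every non-extreme solution can be missed.** Let $b^\star$ be a max-margin direction that is not an extreme point of $B$. For $\ell_1$, this means that $b^\star$ has at least two nonzero coordinates. Choose $w\in P$ with $N^*(w)=\gamma$. From $\gamma=m(b^\star)\le\langle w,b^\star\rangle\le N^*(w)$, we get $b^\star\in F(w)$ and $w\in\operatorname{conv}S(\{b^\star\})$. A short segment of $B$ centred at $b^\star$ lies in $F(w)\cap\{m>0\}$. By Theorem 3, it is the limit set for some potential with horizon function $N$.

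**Which norms determine the bias.** Every $b$ with $N(b)=1$ is the unique max-margin direction of some dataset. Indeed, choose $w$ with $N^*(w)=\langle w,b\rangle=1$, an orthonormal basis $(f_j)$ of $b^\perp$, and $\delta>0$. The dataset
$$Z_\delta(b,w)=\{w\pm\delta f_j\}\quad\text{has}\quad m(\beta)=\langle w,\beta\rangle-\delta\max_j|\langle f_j,\beta\rangle|,\tag{1}$$
which is maximised over $B$ at $b$ only. Combining this with the previous paragraph, Proposition 2(a) and Theorem 4 gives the following.

**Corollary 2.** *The conclusion of PDF's Theorem 2 holds for all potentials with horizon function $N$ if and only if $B$ is strictly convex.*

**Standard potentials.** For the hyperbolic entropy, $Q(\beta)\sim\|\beta\|_1$. For $\sum_j(\cosh\beta^{(j)}-1)$, we have $\log Q(\beta)\sim\|\beta\|_\infty$. If $\phi=N^p$ outside a compact set, with $p>1$, then $Q=(p-1)N^p$ there. Proposition 2(b) applies in each case, so PDF's predictions for these potentials are correct.

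## 6 Conclusion and limitations

The horizon function determines the implicit bias exactly when its unit ball is strictly convex. Otherwise the flow can wander within a face, and asymptotic monotonicity is the exact condition for stable margin maximisation.

**Extensions and open problems.** Theorem 3 does not classify the limit sets of trajectories for which $u_t/t$ fails to converge. For $d\ge3$, we prove that (AM) is necessary for stability, but not that it is necessary for convergence alone. Our counterexamples rely on infinitely many oscillations, and we claim none among potentials definable in an o-minimal structure. PDF's results on the existence and computation of horizon functions are not affected.

## References

- J. Bolte and E. Pauwels. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- A. Daniilidis, P. Georgiev and J.-P. Penot. Integration of multivalued operators and cyclic submonotonicity. *Trans. Amer. Math. Soc.*, 2003.
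- T. Jacobs and G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458, 2026.
- K. Lyu and J. Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.
- E. Moroshko, B. Woodworth, S. Gunasekar, J. Lee, N. Srebro and D. Soudry. Implicit bias in deep linear classification: initialization scale vs training accuracy. *NeurIPS*, 2020.
- Yu. Nesterov. Complexity bounds for primal-dual methods minimizing the model of objective function. *Math. Program.*, 2018.
- S. Pesme, R.-A. Dragomir and N. Flammarion. Implicit bias of mirror flow on separable data. *NeurIPS*, 2024. arXiv:2406.12763.
- R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.
- D. Soudry, E. Hoffer, M. S. Nacson, S. Gunasekar and N. Srebro. The implicit bias of gradient descent on separable data. *JMLR*, 2018.
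- J. E. Spingarn. Submonotone subdifferentials of Lipschitz functions. *Trans. Amer. Math. Soc.*, 1981.
- H. Sun, K. Ahn, C. Thrampoulidis and N. Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. *NeurIPS*, 2022.
- H. Sun, K. Gatmiry, K. Ahn and N. Azizan. A unified approach to controlling implicit regularization via mirror descent. arXiv:2306.13853, 2023.
- B. Woodworth et al. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- Y. Yang, G. Huang, X. Wu and S. Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387, 2026.

---

**Organisation of the appendix.**

1. Appendix A builds the potentials of Theorem 3.
2. Appendix B shows that (AM) implies margin maximisation.
3. Appendix C proves the necessity of (AM), and Proposition 2.

## A Proof of Theorem 3

Proposition 1 gives $1\Rightarrow2$. Assume 2 and put $\Gamma=N^*(w)>0$. We first design a trajectory, and then a potential that produces it.

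**Isolating each support vector.** Write $w=\sum_{i\in I}p_iz_i$ as a convex combination of points of $S(K)$. Each $z_i$ is a support vector of some $b\in K$ and of some $v$ with $m(v)>0$. So is every vertex of the smallest face of $P$ containing $z_i$. We may therefore assume that the $z_i$, $i\in I$, are vertices.

Choose $e$ such that $z_i$ is the only minimiser of $\langle\cdot,e\rangle$ on $P$. For small $\varepsilon>0$, the vector $b+\varepsilon v+\varepsilon^2e$ has positive margin and has $z_i$ as its only support vector. Hence each open set
$$U_j=\{v:\operatorname{dist}(v,K)<1/j,\ m(v)>0\}$$
contains a point $v_{ij}$ whose only support vector is $z_i$.

The set $U_j$ is the union over $b\in K$ of the convex sets $\{\|\cdot-b\|<1/j\}\cap\{m>0\}$. Each contains points arbitrarily close to $b$, so the sets of nearby points $b$ meet. As $K$ is connected, so is $U_j$.

**The trajectory.** Choose a closed polygonal loop in $U_j$ that visits every $v_{ij}$ and passes within $2/j$ of every point of $K$. Choose also a polygonal path in $U_j$ from its base point to that of loop $j+1$. Parametrise both smoothly, stopping briefly at the vertices, and so slowly that the moving point $\theta$ satisfies
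$$M\|\dot\theta\|\le\frac{\Gamma}{2j}\,m(\theta).\tag{2}$$
In the loop, insert pauses at the $v_{ij}$, with durations proportional to $p_i$, filling at least a fraction $1-1/j$ of a lap.

Let $\theta_t$ be constant on $[-1,0]$, then run $n_1$ laps of loop 1, move to loop 2, run $n_2$ laps, and so on. For $t\ge-1$, define
$$\beta_t=\beta_0-\theta_0+e^{\Gamma t}\theta_t,\qquad u_t=\int_0^tg(\beta_s)\,\mathrm ds .$$
Let $T_j$ be the time at which the last lap of loop $j$ ends. Choose the $n_j$ successively, large enough that:

- $T_j$ exceeds $j$ times the total duration of the first $j$ connecting paths and one lap of loop $j+1$;
- $\|g(\beta_0-\theta_0+e^{\Gamma t}v_{i,j+1})-z_i\|\le1/j$ for all $t\ge T_j$ and $i\in I$.

Lemma 1(b) makes the second requirement possible. The average of $g(\beta_t)$ over a lap of loop $j$ is then $w+O(1/j)$. The part of $[0,t]$ outside completed laps has length $o(t)$. Thus $u_t/t\to w$. The set of cluster points of $\theta_t$, and hence of $\bar\beta_t$, is $K$.

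By (2), $m(\theta_t)=e^{o(t)}$ and $m(\dot\beta_t)\ge\frac\Gamma2e^{\Gamma t}m(\theta_t)$. So $m(\dot\beta_t)$ has a positive infimum. Since $\dot u_t$ is bounded, for small $\mu>0$ the $C^2$ curve $\alpha_t=\beta_t-\mu u_t$ satisfies
$$\langle\dot\alpha_s,p\rangle>0\qquad\text{for all }s\ge-1\text{ and }p\in P.\tag{3}$$

**A convex envelope.** Set
$$c(s)=\int_0^s\langle\alpha_\tau,\dot u_\tau\rangle\,\mathrm d\tau,\qquad A_s(u)=c(s)+\langle\alpha_s,u-u_s\rangle,\qquad A=\sup_{s\ge-1}A_s .$$
Since $\theta_s$ approaches $F(w)$, we have $N(\alpha_s)\sim e^{\Gamma s}$ and $\langle\alpha_s,u_s\rangle\sim\Gamma se^{\Gamma s}$. Also $c(s)=O(e^{\Gamma s})$. Therefore, as $s\to\infty$,
$$A_s(u)\le N(\alpha_s)\big(N^*(u)-\Gamma s+o(s)\big),$$
where $o(s)$ does not depend on $u$. It follows that the supremum is attained for $s$ in a bounded set, locally uniformly in $u$. It also follows that $A(u)\le\exp((1+o(1))N^*(u))$ as $u\to\infty$.

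We have $\partial_sA_s(u)=\langle\dot\alpha_s,u-u_s\rangle$. Take $u=u_t$ with $t\ge0$. Because $u_t-u_s\in(t-s)P$, inequality (3) shows that this derivative has the sign of $t-s$. So $s=t$ is the unique maximiser, and the second derivative there is $-\langle\dot\alpha_t,\dot u_t\rangle<0$.

By the implicit function theorem, the maximiser is a $C^1$ function $s(u)$ near $u_t$, and $\nabla A(u)=\alpha_{s(u)}$. Thus $A$ is $C^2$ near the closed set $E=\{u_t:t\ge0\}$, with $A(u_t)=c(t)$ and $\nabla A(u_t)=\alpha_t$.

**Imposing the growth.** From $\dot c(t)\ge m(\alpha_t)=e^{\Gamma t+o(t)}$, we get $\log c(t)\sim\Gamma t\sim N^*(u_t)$. Hence, for suitable constants $C_j\ge0$, the convex function
$$G=\sup_{j\ge2}\big[e^{(1-1/j)N^*}-C_j\big]$$
satisfies $G\le A-1$ on $E$. It also satisfies $G\le e^{N^*}$ and $\log G\sim N^*$. The function
$$\psi_0=\max(A,G)+\tfrac\mu2\|\cdot\|^2$$
is therefore $\mu$-strongly convex and $C^2$ near $E$, with $\nabla\psi_0(u_t)=\beta_t$ and $\log\psi_0\sim N^*$.

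**Smoothing.** Let $\Lambda(u)$ be the Lipschitz constant of $\psi_0$ on the ball of radius $2$ about $u$. Take a smooth $\delta:\mathbb R^d\to[0,1]$ with zero set $E$, such that $\|\nabla\delta\|\le\frac1{10}$ and $\Lambda\|\nabla^2\delta\|\le\frac\mu{10}$. A countable sum of bump functions with small enough coefficients will do. For a smooth probability density $\kappa$ supported in the Euclidean unit ball, set
$$\psi(u)=\int\psi_0(u+\delta(u)y)\,\kappa(y)\,\mathrm dy .$$
A change of variables shows that $\psi$ is smooth off $E$. It is $C^2$ near $E$ because $\psi_0$ is. On $E$, both $\delta$ and $\nabla\delta$ vanish, so $\nabla\psi(u_t)=\beta_t$. Since $\delta\le1$, we still have $\log\psi\sim N^*$.

To check convexity, fix $y$ and let $T(u)=u+\delta(u)y$. For any $v$ and any $\xi\in\partial\psi_0(T(v))$,
$$\psi_0(T(u))\ge\psi_0(T(v))+\langle\xi,T(u)-T(v)\rangle+\tfrac\mu2\|T(u)-T(v)\|^2 .$$
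Equality holds at $u=v$, where the right-hand side has Hessian $\langle\xi,y\rangle\nabla^2\delta+\mu\,DT^\top DT\succ\frac\mu2I$. So the continuous function $\psi_0\circ T-\frac\mu4\|\cdot\|^2$ has a local supporting hyperplane at every point, and is therefore convex. Averaging over $y$ gives $\nabla^2\psi\succeq\frac\mu2I$.

**Conclusion.** The potential $\phi=\psi^*$ satisfies Assumption 2, and $\nabla\phi(\beta_t)=u_t$. So $(\beta_t)_{t\ge0}$ is its trajectory from $\beta_0$. For each $\varepsilon\in(0,1)$, there is a constant $C$ with
$$e^{(1-\varepsilon)N^*}-C\le\psi\le e^{(1+\varepsilon)N^*}+C .$$
The conjugate of $e^{aN^*}$ is $\sup_{r\ge0}(rN-e^{ar})\sim a^{-1}N\log N$. Hence $\phi\sim N\log N$. ∎

## B Asymptotic monotonicity is sufficient

We repeatedly use the following consequence of convexity:
$$\phi^*(v)\le\phi^*(u)\quad\Longrightarrow\quad\langle\nu(u),v-u\rangle\le0.\tag{4}$$

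The proof has three parts. On each time interval, $\bar\beta_t$ is an approximate subgradient of a convex function. An approximate chain rule then follows. Finally, a combinatorial argument rules out any drop of the normalised margin.

Consider a pair $(u,\theta)$ of $\mathbb R^d$-valued curves, where $u$ is $C^1$ with $\|\dot u\|\le M$ and $\theta$ is continuous. We call it *$\varepsilon$-convex* if every compact subinterval $I$ of its domain carries a function $r_I$ such that
$$\langle\theta_\tau,u_{\tau'}-u_\tau\rangle\le r_I(\tau')-r_I(\tau)+\varepsilon|I|\qquad(\tau,\tau'\in I).\tag{5}$$
This property is preserved by restriction and by the rescaling $\tau\mapsto\big((u_{s+h\tau}-u_s)/h,\ \theta_{s+h\tau}\big)$.

### B.1 Approximate subgradients

**Lemma 2.** *Assume (AM). For every $\varepsilon>0$ there is $R$ such that $(u_t,\bar\beta_t)$ is $\varepsilon$-convex on any time interval on which $m(\beta_t)\ge R$. One can take $r_{[s,t]}(\tau)=\rho_s(u_\tau)$, where*
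$$\rho_s(y)=\min\{N^*(y-v):\phi^*(v)\le\phi^*(u_s)\}.$$

*Proof.* Below, $C$ denotes constants that depend only on $N$ and $M$. The function $\rho=\rho_s$ is $C$-Lipschitz and vanishes at $u_s$. The convex set $H=u_s+[0,t-s]P$ contains $u_\tau$ for all $\tau\in[s,t]$. Since $m(\beta_s)>0$, convexity gives $\phi^*\ge\phi^*(u_s)$ on $H$.

Let $y\in H$, and let $v$ attain the minimum defining $\rho(y)$. Then $\phi^*(v)=\phi^*(u_s)$, and we claim that
$$\langle\nu(v),y-v\rangle=N^*(y-v).\tag{6}$$
This is trivial if $y=v$. Otherwise, a hyperplane through $v$ separates the sublevel set from $\{v':N^*(y-v')<\rho(y)\}$. As the sublevel set is smooth, its normal is $\nu(v)$. Hence $\langle\nu(v),y-v\rangle\ge\langle\nu(v),a\rangle$ whenever $N^*(a)\le\rho(y)$. Maximising over $a$ gives (6). From (4) and (6), we also get for every $y'$
$$\rho(y')\ge\langle\nu(v),y'-v\rangle=\rho(y)+\langle\nu(v),y'-y\rangle .$$

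Now fix $\lambda\in(0,1)$. Take $u,u'\in H$ and $y=u+\lambda(u'-u)$, with $v$ as above. Then $\|v-u\|\le C(t-s)$. For large $R$, the level $\phi^*(u_s)$ is large, so (AM) holds at $u,v$ with tolerance $\lambda^2$:
$$\langle\nu(u)-\nu(v),v-u\rangle\le C\lambda^2(t-s).$$
By (6), $\langle\nu(u)-\nu(v),y-v\rangle\le0$. Adding the two inequalities and dividing by $\lambda$,
$$\begin{aligned}\langle\nu(u),u'-u\rangle&\le\langle\nu(v),u'-u\rangle+C\lambda(t-s)\\&\le\rho(y+u'-u)-\rho(y)+C\lambda(t-s)\\&\le\rho(u')-\rho(u)+C\lambda(t-s).\end{aligned}$$
It remains to choose $\lambda$ with $C\lambda\le\varepsilon$. ∎

### B.2 An approximate chain rule

The function $r_I$ depends on $I$, so the errors in (5) could accumulate over many time scales. The next lemma shows that they do not.

**Lemma 3.** *For all $\Lambda,\eta>0$ there is $\varepsilon>0$ with the following property. For every $\varepsilon$-convex pair on $I=[s,t]$ with $\|\theta\|\le\Lambda$, and every $r_I$ satisfying (5),*
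$$r_I(t)-r_I(s)\le\int_s^t\langle\theta_\tau,\dot u_\tau\rangle\,\mathrm d\tau+\eta(t-s).$$

*Proof.* We rescale all pairs to $I=[0,1]$, with $u_0=0$ and $r_I(0)=0$. For a nonempty compact convex set $D$, let $\Delta_\varepsilon(D)$ be the supremum of the *defect*
$$\int_0^1\langle\theta_0-\theta_\tau,\dot u_\tau\rangle\,\mathrm d\tau$$
over all $\varepsilon$-convex pairs for which $\theta$ stays within $\varepsilon$ of $D$. Put $\Delta(D)=\inf_{\varepsilon>0}\Delta_\varepsilon(D)\ge0$.

The function $\Delta$ is monotone under inclusion and vanishes on singletons. It is translation invariant, since subtracting $\xi$ from $\theta$ only replaces $r_I$ by $r_I-\langle\xi,u\rangle$. It is also upper semicontinuous: if $D'$ lies within $\varepsilon/2$ of $D$, then $\Delta(D')\le\Delta_\varepsilon(D)$.

*Step 1: limits.* Take $\varepsilon_k$-convex pairs $(u^k,\theta^k)$ with $\varepsilon_k\to0$ and $\theta^k$ uniformly bounded. Let $r^k$ satisfy (5) on $[0,1]$, and set $W^k(\tau)=\int_0^\tau\langle\theta^k,\dot u^k\rangle$. By (5), the $r^k$ are uniformly Lipschitz up to an additive error $\varepsilon_k$. So along a subsequence, $u^k,r^k,W^k$ converge uniformly to Lipschitz functions $u,r,W$.

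Let $\Theta(\tau)$ be the convex hull of all cluster points of sequences $\theta^k(\tau_k)$ with $\tau_k\to\tau$. This set is nonempty and compact, and (5) gives
$$\langle\xi,u(\tau')-u(\tau)\rangle\le r(\tau')-r(\tau)\qquad(\xi\in\Theta(\tau)).\tag{7}$$
At every $\tau\in(0,1)$ where $u,r,W$ are differentiable,
$$r'(\tau)=\langle\xi,u'(\tau)\rangle\ \text{ for all }\xi\in\Theta(\tau),\qquad r'(\tau)-W'(\tau)\le\Delta(\Theta(\tau)).\tag{8}$$
The equality follows from (7). For the inequality, fix $\varepsilon>0$. For small $h$ and large $k$, the curve $\theta^k$ stays within $\varepsilon$ of $\Theta(\tau)$ on $[\tau,\tau+h]$. Hence
$$\langle\theta^k(\tau),u^k(\tau+h)-u^k(\tau)\rangle-W^k(\tau+h)+W^k(\tau)\le h\,\Delta_\varepsilon(\Theta(\tau)).$$
Let $k\to\infty$, divide by $h$, and let $h\to0$ and then $\varepsilon\to0$.

If $\Delta\equiv0$, then (8) gives $r(1)\le W(1)$ for every such limit, and the lemma follows by contradiction. So suppose that $\Delta$ takes a value $\Delta^*>0$.

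*Step 2: a minimal range.* By upper semicontinuity and Zorn's lemma, there is an inclusion-minimal $D$ with $\Delta(D)=\Delta^*$. Translate it so that $0$ is in its relative interior, and let $V=\operatorname{span}D\ne\{0\}$. For a unit vector $e\in V$, the set $D_e=D\cap\{\langle e,\cdot\rangle\le0\}$ is a proper subset of $D$. By minimality, upper semicontinuity and compactness of the sphere,
$$\Delta^-:=\max_e\Delta(D_e)<\Delta^*.$$

Any limit as in Step 1, with $u$ valued in $V$ and $\Theta\subset D$, has the following rigidity property.

> **(R)** If $\int_\tau^1(r'-W')\ge\Delta^*(1-\tau)$, then on $[\tau,1]$ the curve $u$ is constant and $W'=-\Delta^*$.

Indeed, (8) forces $r'-W'=\Delta(\Theta)=\Delta^*$ almost everywhere on $[\tau,1]$. By minimality, $\Theta=D$ at these times. The equality in (8) then gives $r'=0$ and $u'=0$.

Now take $\varepsilon_k$-convex pairs, with $\theta^k$ within $\varepsilon_k\to0$ of $D$, whose defects tend to $\Delta^*$. Projecting $u^k$ onto $V$ changes the defect and the tolerance in (5) by $O(\varepsilon_k)$. So we may assume that $u^k$ is valued in $V$. In the limit, (5) gives $\Delta^*\le r(1)-W(1)$. By (R), $u\equiv0$ and $W(\tau)=-\Delta^*\tau$.

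*Step 3: a scale at which the curve moves.* Put $\kappa_k=5\|W^k-W\|_\infty+1/k$, and let $t_k$ minimise $W^k(\tau)+(\Delta^*-\kappa_k)\tau$ over $[0,1]$. Comparison with $\tau=1$ shows that $t_k\ge\frac12$. By construction,
$$W^k(s)-W^k(t_k)\ge(\Delta^*-\kappa_k)(t_k-s)\qquad(s\le t_k).$$
If $\Lambda'$ bounds all $\|\theta^k\|$, this implies $\Lambda'\|\dot u^k(t_k)\|\ge\Delta^*-\kappa_k$.

Fix $0<\delta<(\Delta^*-\Delta^-)/\Lambda'$. For large $k$, the ratio $\|u^k(t_k)-u^k(s)\|/(t_k-s)$ exceeds $\delta$ for $s$ near $t_k$. It is below $\delta$ at $s=0$, because $u^k\to0$. Let $s_k<t_k$ be the last time at which it equals $\delta$.

Rescale $[s_k,t_k]$ to $[0,1]$ and take a new limit, again denoted by $(u,r,W,\Theta)$. It has $u$ valued in $V$ and $\Theta\subset D$. Moreover $\|u(1)-u(0)\|=\delta$, and for all $\tau<1$,
$$\|u(1)-u(\tau)\|\ge\delta(1-\tau),\qquad W(\tau)-W(1)\ge\Delta^*(1-\tau).$$

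Suppose that $0\in\Theta(\tau)$ for some $\tau<1$. Then (7) gives $r(1)\ge r(\tau)$, and (R) gives $u(\tau)=u(1)$, which is false. So each $\Theta(\tau)$ with $\tau<1$ lies in some $D_e$. By (8), $r'-W'\le\Delta^-$ almost everywhere. Integrating, and using (7) at $\tau=0$,
$$\Delta^-\ge r(1)-r(0)+W(0)-W(1)\ge-\Lambda'\delta+\Delta^*.$$
This contradicts the choice of $\delta$. ∎

### B.3 Proof of $1\Rightarrow2$ in Theorem 4

Lemmas 1(b), 2 and 3 give the following. For every $\eta>0$ there is $R$ such that, if $m(\beta_\tau)\ge R$ on $[s,t]$, then
$$\langle\bar\beta_s,u_t-u_s\rangle-\eta(t-s)\ \le\ \rho_s(u_t)\ \le\ \int_s^tm(\bar\beta_\tau)\,\mathrm d\tau+\eta(t-s).\tag{9}$$

**The normalised margin cannot drop.** Suppose that there are $\varepsilon>0$, trajectories $\beta^k$ with $m(\beta_0^k)\to\infty$, and times $T_k$ with $m(\bar\beta^k_{T_k})\le m(\bar\beta^k_0)-\varepsilon$. By Lemma 1(a), both (9) and (AM) hold along $\beta^k$ with tolerances tending to $0$. We may assume that $m(\bar\beta_0^k)\to a_0$.

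By Ramsey's theorem, there is $J$ such that every colouring of the pairs in $\{1,\dots,J\}$ with $2^n$ colours has a monochromatic triangle. Fix levels $a_0>a_1>\dots>a_J>a_0-\varepsilon$. For large $k$, let $s_j^k$ be the last time before $T_k$ at which $m(\bar\beta^k)=a_j$. These times increase with $j$, and $m(\bar\beta^k)\le a_j$ on $[s_j^k,T_k]$.

Pass to a subsequence along which $\bar\beta^k(s_j^k)\to\xi_j$, and along which the average of $q(\beta^k)$ over $[s_i^k,s_j^k]$ tends to a probability vector $p^{ij}$, for all $i<j$. Let $w^{ij}\in P$ be the average of the data with weights $p^{ij}$. For $i<j<l$, inequality (9) on $[s_j^k,s_l^k]$ gives
$$\langle w^{jl},\xi_j\rangle\le a_j=m(\xi_j).$$
So $p^{jl}$ charges only support vectors of $\xi_j$. On the other hand, (AM) at the times $s_i^k$ and $s_j^k$ gives
$$\langle w^{ij},\xi_j\rangle\ge\langle w^{ij},\xi_i\rangle\ge a_i>m(\xi_j).$$
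So $p^{ij}$ charges a point that is not a support vector of $\xi_j$. Thus $p^{ij}$ and $p^{jl}$ always have different supports. Colouring each pair $i<j$ by the support of $p^{ij}$ contradicts the choice of $J$.

**Convergence.** Fix a trajectory and $\eta>0$, and take $s$ so large that (9) holds for all $t>s$. As $t\to\infty$,
$$\rho_s(u_t)\ge N^*(u_t)-O(1)\ge\gamma t-O(1).$$
By (9), $\limsup_tm(\bar\beta_t)\ge\gamma-\eta$. Hence $m(\bar\beta_{t_k})\to\gamma$ along some $t_k\to\infty$. Restarting the flow at $t_k$ and applying the previous paragraph gives $m(\bar\beta_t)\to\gamma$. ∎

## C Asymptotic monotonicity is necessary

**What a failure of (AM) looks like.** Suppose that $\phi$ has horizon function $N$ and violates (AM). After extracting a subsequence, and exchanging the two points if needed, we obtain $u_k,u_k'\to\infty$ with $\phi^*(u_k)\le\phi^*(u_k')$ and $d_k=\|u_k'-u_k\|>0$, such that
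$$\frac{u_k'-u_k}{d_k}\to e,\quad\nu(u_k)\to b,\quad\nu(u_k')\to b',\quad\frac{u_k}{N^*(u_k)}\to w,\quad\langle b',e\rangle<\langle b,e\rangle.\tag{10}$$
Lemma 1(c) gives $\langle\nu(u_k')-\nu(u_k),u_k'-u_k\rangle\ge-o(\|u_k\|+\|u_k'\|)$. Therefore $d_k=o(\|u_k\|)$. Applying Lemma 1(c) again,
$$\langle w,\nu(v_k)\rangle\to1\qquad\text{whenever }v_k=u_k+O(d_k).\tag{11}$$
In particular, $b$ and $b'$ are distinct points of $F(w)$. Each proof below derives a contradiction from this configuration.

**Proof of $3\Rightarrow1$ in Theorem 4.** Run the flow on the dataset $Z_\delta(b,w)$ of (1), with $\delta\|b'\|<1$, starting from the dual point $u_k$. Let $\tau_k\ge0$ be the first time at which $\phi^*$ reaches $\phi^*(u_k')$. The dual position at that time is $v_k=u_k+\tau_kp_k$, where $\|p_k-w\|\le\delta$ and $\langle p_k,b\rangle=1$. Stability gives $\nu(v_k)\to b$. Applying (4) to $v_k$ and $u_k'$ in both orders,
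$$\langle\nu(v_k),u_k'-u_k\rangle\le\tau_k\langle\nu(v_k),p_k\rangle,\qquad\tau_k\langle\nu(u_k'),p_k\rangle\le\langle\nu(u_k'),u_k'-u_k\rangle .$$
The second inequality shows that $\tau_k/d_k$ is bounded. Any cluster value $\tau$ satisfies $\langle b,e\rangle\le\tau$ and $(1-\delta\|b'\|)\tau\le\langle b',e\rangle$. For small $\delta$, this contradicts (10). ∎

**Proof of $4\Rightarrow1$ in Theorem 4, for $d=2$.** Let $b^\circ=\frac12(b+b')$ and $\lambda(y)=\langle b'-b,y\rangle$, so that $\lambda(w)=0$. Take a trajectory on the dataset $Z_\delta(b^\circ,w)$. For large $k$, choose dual points $v_k,v_k'$ on it with $\phi^*(v_k)=\phi^*(u_k)$ and $\phi^*(v_k')=\phi^*(u_k')$. By assumption, $\nu(v_k)$ and $\nu(v_k')$ tend to $b^\circ$.

By (4), any unit cluster direction $y$ of $u_k-v_k$ satisfies $\langle b^\circ,y\rangle\le0\le\langle b,y\rangle$. Therefore
$$\lambda(y)=-2|\langle b^\circ,y\rangle|-2|\langle b,y\rangle| .$$
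Since $b$ and $b^\circ$ form a basis of $\mathbb R^2$, this is at most a negative constant independent of $\delta$. The same holds for $v_k'-u_k'$, using $b^\circ$ and $b'$, and for $u_k'-u_k$, by (10).

These three vectors add up to $v_k'-v_k$. If $\sigma_k>0$ is the sum of their norms, then $\lambda(v_k'-v_k)\le-c\,\sigma_k$ for large $k$, with $c>0$ independent of $\delta$. But $v_k'-v_k$ is a multiple of a vector within $\delta$ of $w$. So $|\lambda(v_k'-v_k)|=O(\delta)\,\sigma_k$, which is a contradiction for small $\delta$. ∎

**Proof of Proposition 2.** If $B$ is strictly convex, then $F(w)$ cannot contain two distinct points. This proves (a).

For (b), let $r=H\circ\phi^*$, where $H'=1/h$. Then $r$ has the same level sets as $\phi^*$, and $\nabla r(v)=\nu(v)+o(1)$ as $v\to\infty$. After extraction, $(r(u_k')-r(u_k))/d_k\to\tau\ge0$. By (11), the derivative of $r$ in the direction $w$ is $1+o(1)$ within distance $O(d_k)$ of $u_k$.

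So some point $u_k'-(\tau+o(1))d_kw$ lies on the level set of $u_k$, and some point $u_k+(\tau+o(1))d_kw$ lies on the level set of $u_k'$. Applying (4) at $u_k$ and at $u_k'$ gives $\langle b,e\rangle\le\tau\le\langle b',e\rangle$, which contradicts (10). ∎
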